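# FITZPATRICK FUNCTIONS, ODD SYMMETRY AND MINTY'S THEOREM IN $L^1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(\beta_x)$ be a measurable family of maximal monotone multifunctions on $\mathbb R^d$ over a finite measure space, with $0\in\beta_x(0)$ and with $\xi\cdot\sigma$ superlinear on the graphs. No growth rate is prescribed. We ask whether, for every nonempty monotone set $T\subset L^\infty\times L^\infty$, the inclusion $T\xi+\beta(\xi)\ni0$ has a solution of finite energy in Minty's weak sense. We prove that it does if the Fitzpatrick function satisfies a reflected form of the inequality $\phi\le\phi^*$, and in particular if every $\beta_x$ is odd. On a standard nonatomic measure space this condition is also necessary, even if only skew affine sets $T$ are considered. For the same families we obtain a sum theorem with no constraint qualification, in which the weak solutions are shown to contain the graph of a maximal monotone multifunction on a reflexive space.

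2020 *Mathematics Subject Classification.* 47H05, 47H30, 46N10.

## 0. Introduction

Our point of departure is the theorem of Minty [12], in a form that does not mention maximality.

**Theorem 0.1.** *Let $\mathcal H$ be a real Hilbert space and $T$ be a nonempty monotone subset of $\mathcal H\times\mathcal H$. Then there exists $\xi\in\mathcal H$ such that $\langle\xi-\eta,\xi+\eta^*\rangle\le0$ for all $(\eta,\eta^*)\in T$.*

Thus $T\xi+\xi\ni0$ can be solved after a monotone extension of $T$. In applications the identity is replaced by a pointwise nonlinearity $\beta$, and growth conditions are imposed in order to place the problem in a reflexive space. This paper determines what is really needed of a coercive $\beta$. The answer is a weak form of odd symmetry.

Let $(\Omega,\mu)$ be a complete finite measure space, and write $L^p:=L^p(\mu;\mathbb R^d)$. A *law* is a family of maximal monotone multifunctions $\beta_x\colon\mathbb R^d\rightrightarrows\mathbb R^d$ whose graphs $G_x$ contain $(0,0)$, and for which there are measurable maps $\zeta_1,\zeta_2,\dots$ with $\{\zeta_i(x)\}_{i\ge1}$ dense in $G_x$ for each $x\in\Omega$. The law is *coercive* if, for each $r>0$, there is an integrable $g_r\ge0$ such that, for almost all $x$,

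$$(\xi,\sigma)\in G_x\quad\Longrightarrow\quad r|(\xi,\sigma)|\le\xi\cdot\sigma+g_r(x).\tag{0.1.1}$$

Let $\mathcal G$ be the set of measurable $(\xi,\sigma)$ with values in $G_x$ almost everywhere and with finite energy $\int\xi\cdot\sigma\,d\mu$. Coercivity gives $\mathcal G\subset L^1\times L^1$. If $T\subset L^\infty\times L^\infty$ is monotone for the integral pairing, a *Minty solution* of $T\xi+\beta(\xi)\ni0$ is an element $(\xi,\sigma)$ of $\mathcal G$ such that

$$(\eta,\eta^*)\in T\quad\Longrightarrow\quad\int(\xi-\eta)\cdot(\sigma+\eta^*)\,d\mu\le0.\tag{0.1.2}$$

We call $T$ *skew affine* if it is a translate of a subspace on which $\int\eta\cdot\eta^*\,d\mu=0$. In that case (0.1.2) consists of a linear equation in weak form together with the energy inequality.

We say that $\beta$ is *quasi-odd* if there are $C\ge1$ and an integrable $g\ge0$ such that, for almost all $x$,

$$(\xi,\sigma),(\eta,\tau)\in G_x\quad\Longrightarrow\quad-\xi\cdot\tau-\eta\cdot\sigma\le C\big(\xi\cdot\sigma+\eta\cdot\tau+g(x)\big).\tag{0.1.3}$$

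Our main result, Theorem 5.2, says that, *on a standard nonatomic space, a coercive law admits a Minty solution for every nonempty monotone $T\subset L^\infty\times L^\infty$ if, and only if, it is quasi-odd.* The "if" part holds on every finite measure space. For example, on $[0,1]$ the scalar law $\sinh s$ always admits a solution, while $s+(s^+)^2$ admits none for some skew affine $T$.

Section 1 contains the abstract tool, Theorem 1.3, and Section 2 verifies its hypotheses for the Fitzpatrick functions of a coercive quasi-odd law. In Section 3 we show that, for such laws, solutions can be selected for all data at once so as to form a maximal monotone multifunction. This gives a sum theorem (Corollary 3.2), and contraction semigroups for Dirichlet systems of any order (Corollary 3.3). In Section 4 we construct a skew complementarity system that cannot be solved even approximately. In Section 5 we embed it in an arbitrary coercive law that is not quasi-odd.

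We end with some comments on earlier work. Simons and Zălinescu [15] derived the surjectivity and sum theorems of the reflexive theory from Fenchel duality and the function of Fitzpatrick [6]. Here one application of convex duality gives only a relaxed solution (Lemma 1.2), and the new step is to remove the defect of that solution. The inequality (0.1.2) is of the type studied by Debrunner and Flor [4] under compactness and continuity assumptions. Martínez-Legaz [11] showed that, in a reflexive space, the duality map in the surjectivity theorem can be replaced by any maximal monotone multifunction with finite Fitzpatrick function. Condition (0.1.1) is an integrated form of that finiteness, and Theorem 5.2 shows that it does not suffice in $L^1$.

Convex representations were applied to differential equations by Ghoussoub [8], among others. Nonreflexive growth was treated by Gossez [9] by approximation in Orlicz–Sobolev spaces. For laws discontinuous in $x$, Bulíček, Gwiazda, Kalousek and Świerczewska-Gwiazda [3] proved existence and uniqueness for strictly monotone second order systems under a doubling condition. The linear model for Section 3 is the extension theory of Phillips [13]. The usual sum theorem is false in general Banach spaces, as was shown by Yang [17]; see also [1].

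## 1. Convex functions and discontinuous pairings

**Notation 1.1.** Let $Y$ be a real Banach space, $Z$ be a linear subspace of $Y$, and $[\cdot,\cdot]$ be a symmetric bilinear form on $Z$, not assumed continuous. Put $Q(z):=\frac12[z,z]$. A set $N\subset Z$ is *negative* if $Q(w-w')\le0$ for all $w,w'\in N$.

Let $H\colon Y\to(-\infty,\infty]$ be proper and convex, with $\operatorname{dom}H\subset Z$. Following [14], put

$$H^@(w):=\sup_{z\in\operatorname{dom}H}\big([z,w]-H(z)\big)\qquad(w\in Z).$$

Throughout this section we assume that, for all $c\in\mathbb R$:

$$Q\le H^@\le H\text{ on }Z;\tag{1.1.1}$$

$$\{H\le c\}\text{ is weakly compact, and }Q\text{ is bounded below on it};\tag{1.1.2}$$

$$w\in\operatorname{dom}H^@\ \Longrightarrow\ H-[\cdot,w]\text{ is lower semicontinuous on }\{H\le c\}.\tag{1.1.3}$$

By convexity, the norm and weak topologies give the same condition in (1.1.3). For $z\in\operatorname{dom}H$ and $w\in Z$, define

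$$D(z):=H(z)-Q(z)\ge0,\qquad R(z,w):=H(z)-[z,w]+Q(w)=D(z)+Q(z-w).$$

Then $R(\cdot,w)$ is convex. If $H^@(2w_0)<\infty$, we also have

$$R(z,w_0)\ge\tfrac12H(z)-\tfrac12H^@(2w_0)+Q(w_0).\tag{1.1.4}$$

**Lemma 1.2.** *Let $w_i\in\operatorname{dom}H^@$ and $a_i\ge0$ $(i\in I)$ satisfy $Q(w_i-w_j)\le a_i+a_j$ for all $i,j$. Suppose that $0\in I$ and $H^@(2w_0)<\infty$. Then there exists $z\in\operatorname{dom}H$ such that $R(z,w_i)\le a_i$ for all $i\in I$.*

*Proof.* Let $F$ be a finite subset of $I$ containing $0$, and let $w=\sum_F\lambda_iw_i$ be a convex combination. Then

$$\sum\lambda_iQ(w_i)-Q(w)=\tfrac12\sum\lambda_i\lambda_jQ(w_i-w_j)\le\sum\lambda_ia_i.$$

Hence, by (1.1.1),

$$\inf_z\sum\lambda_i\big(R(z,w_i)-a_i\big)\le Q(w)-H^@(w)\le0.$$

We use the theorem of [5]: if finitely many real convex functions on a convex set are nowhere simultaneously negative, then some convex combination of them is nonnegative. It shows that, for $0<\varepsilon\le1$, the set

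$$\{z\in\operatorname{dom}H\colon\ R(z,w_i)\le a_i+\varepsilon\text{ for all }i\in F\}$$

is nonempty. By (1.1.2)–(1.1.4), these sets are weakly closed subsets of one weakly compact set. They have the finite intersection property as $F$ and $\varepsilon$ vary, and so have a common point. □

We shall drive the defect $D$ to zero by using each relaxed solution as a new test point. The averaging step is modelled on the method of Frank and Wolfe [7].

**Theorem 1.3.** *Let $N\subset\operatorname{dom}H^@$ be negative, and suppose that $H^@(2w_0)<\infty$ for some $w_0\in N$. Then there exists $z\in\operatorname{dom}H$ such that $H(z)=Q(z)$ and $N\cup\{z\}$ is negative.*

*Proof.* Let

$$K:=\{z\in\operatorname{dom}H\colon\ R(z,w)\le0\text{ for all }w\in N\}.$$

This set is convex and weakly compact, and it is nonempty by Lemma 1.2. By (1.1.4) and (1.1.2), there exists $C_0>0$ with $D\le C_0$ on $K$.

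Starting from any $z_1\in K$, we construct $z_n\in K$ such that, with $d_n:=D(z_n)$,

$$i\le j\ \Longrightarrow\ R(z_j,z_i)\le d_i,\qquad\text{and}\qquad d_{n+1}\le d_n-\frac{d_n^2}{4C_0}.\tag{1.3.1}$$

Suppose that $z_1,\dots,z_n$ have been found. Apply Lemma 1.2 to the points of $N$ with $a=0$, the points $z_i$ $(i<n)$ with $a=d_i$, and the point $z_n$ with $a=0$. Its hypothesis holds because $Q(z_i-w)\le R(z_i,w)\le0$ for $w\in N$, and $Q(z_j-z_i)\le d_i$ for $i<j\le n$. We obtain $y\in K$ with

$$R(y,z_i)\le d_i\quad(i<n),\qquad R(y,z_n)\le0.$$

Let $s:=d_n/(2C_0)$ and $z_{n+1}:=(1-s)z_n+sy\in K$. The convexity of $R(\cdot,z_i)$ gives the first part of (1.3.1). Using the convexity of $H$ and expanding $Q$,

$$d_{n+1}\le(1-s)d_n+s^2D(y)+s(1-s)R(y,z_n)\le(1-s)d_n+s^2C_0,$$

which is the second part. In particular, $d_n\to0$.

Let a subsequence $z_{n_k}$ converge weakly to $z\in K$. By (1.1.3) and (1.3.1), $R(z,z_i)\le d_i$ for all $i$. Therefore

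$$R(z_i,z)=d_i+Q(z_i-z)\le d_i+R(z,z_i)\le2d_i.$$

Since $H^@(z)\le H(z)<\infty$, we may use (1.1.3) again, with $w:=z$. This gives

$$D(z)=R(z,z)\le\liminf_kR(z_{n_k},z)\le0.$$

So $H(z)=Q(z)$, and $Q(z-w)=R(z,w)\le0$ for all $w\in N$. □

## 2. The Fitzpatrick function of a law

For $z=(\xi,\sigma)$ and $w=(\eta,\tau)$ in $\mathbb R^{2d}$, write

$$\lfloor z,w\rfloor:=\xi\cdot\tau+\eta\cdot\sigma,\qquad q(z):=\xi\cdot\sigma.$$

The Fitzpatrick function of $\beta_x$, and its conjugate with the variables transposed, are

$$\phi_x(w):=\sup_{z\in G_x}\big(\lfloor z,w\rfloor-q(z)\big),\qquad\theta_x(z):=\sup_{w\in\mathbb R^{2d}}\big(\lfloor z,w\rfloor-\phi_x(w)\big).$$

We use the following facts from [6] (see [15, (3.0.5) and (3.0.6)]):

$$q\le\phi_x\le\theta_x,\qquad\theta_x(z)=q(z)\iff z\in G_x.\tag{2.0.1}$$

Since $0\in G_x$, we have $\phi_x\ge0$, and $q\ge0$ on $G_x$. Replacing the $\zeta_i$ by the countable family $\zeta_i1_{\{|\zeta_i|\le n\}}$ and adjoining $0$, we assume from now on that each $\zeta_i$ is bounded and that $\zeta_1=0$.

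The next lemma exhibits (0.1.3) as a reflected form of $\phi_x\le\theta_x$.

**Lemma 2.1.** *For each $x$, condition (0.1.3) is equivalent to*

$$w\in\mathbb R^{2d}\quad\Longrightarrow\quad\phi_x(-w/C)\le\theta_x(w)+g(x),\tag{2.1.1}$$

*and it implies that*

$$z,w\in\mathbb R^{2d}\quad\Longrightarrow\quad|\lfloor z,w\rfloor|\le C\big(\theta_x(z)+\theta_x(w)+g(x)\big).\tag{2.1.2}$$

*Proof.* Condition (0.1.3) is exactly (2.1.1) restricted to $w\in G_x$. Assume it, and let $w$ be arbitrary. For $z\in G_x$,

$$\lfloor-z/C,w\rfloor\le\theta_x(w)+\phi_x(-z/C)\le\theta_x(w)+q(z)+g(x).$$

Subtracting $q(z)$ and taking the supremum gives (2.1.1). Now (2.1.2) follows from $\lfloor z,w\rfloor\le\theta_x(z)+\phi_x(w)$, applied to $w$ and to $-w/C$. □

**Remark 2.2.** If $G_x=-G_x$, then $q(z+w)\ge0$ for $z,w\in G_x$, so (0.1.3) holds with $C=1$ and $g=0$.

By Young's inequality, a law is also quasi-odd if

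$$c\big(\Psi_x(\xi)+\Psi_x^*(\sigma)\big)\le\xi\cdot\sigma+h(x)\quad\text{on }G_x,$$

where $c>0$, $h$ is integrable, and the $\Psi_x$ are even convex functions. This is the usual Musielak–Orlicz hypothesis, without any doubling or continuity condition.

For $a,b>0$ and $\mu\ne0$, the coercive scalar law $(s^+)^a-(s^-)^b$ is quasi-odd only if $a=b$. Indeed, if $a>b$, test (0.1.3) on $(S,S^a)$ and $(-U,-U^b)$ with $U^{b+1}=S^{a+1}\to\infty$. The case $a<b$ is symmetric.

**Lemma 2.3.** *Let $\beta$ be coercive and quasi-odd. Put $Y:=L^1\times L^1$, $H(z):=\int\theta_x(z(x))\,d\mu$, and let $Z$ be the span of $\operatorname{dom}H$ and $L^\infty\times L^\infty$. Then $[z,w]:=\int\lfloor z,w\rfloor\,d\mu$ is well defined on $Z$, and (1.1.1)–(1.1.3) hold. Moreover, $H^@$ is finite on $L^\infty\times L^\infty$, and*

$$\{z\in\operatorname{dom}H\colon\ H(z)=Q(z)\}=\mathcal G.$$

*Proof.* By (0.1.1), for almost all $x$,

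$$|w|\le r\ \Longrightarrow\ \phi_x(w)\le g_r(x),\qquad\text{and so}\qquad\theta_x(z)\ge r|z|-g_r(x).\tag{2.3.1}$$

In particular $\phi_x$ is finite, hence continuous. Thus both $\phi_x$ and $\theta_x$ are countable suprema, which settles measurability.

We have $H(0)=0$, and $H$ is lower semicontinuous by Fatou's lemma. By (2.3.1), $r\int_A|z|\le H(z)+\int_Ag_r$ for all measurable $A$. So the sublevel sets of $H$ are bounded and uniformly integrable. They are closed and convex, hence weakly compact by the Dunford–Pettis theorem. Inequality (2.1.2) shows that $[\cdot,\cdot]$ is well defined and that $Q$ is bounded on these sets. This proves (1.1.2).

We claim that

$$w\in Z\quad\Longrightarrow\quad H^@(w)=\int\phi_x(w(x))\,d\mu.\tag{2.3.2}$$

The inequality "$\le$" follows from the definition of $\theta_x$. Conversely, the nonnegative function $\max_{i\le n}(\lfloor\zeta_i,w\rfloor-q(\zeta_i))$ equals $\lfloor z,w\rfloor-\theta_x(z)$ for a bounded $z\in\mathcal G$, and it increases to $\phi_x(w)$ with $n$. Monotone convergence proves (2.3.2).

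Now (1.1.1) and the last two assertions follow from (2.0.1) and (2.3.1). Finally, if $H^@(w)<\infty$, the integrand $\theta_x(z)-\lfloor z,w\rfloor$ has the integrable minorant $-\phi_x(w)$. Fatou's lemma gives (1.1.3). □

## 3. A sum theorem with no constraint qualification

In this section $\beta$ is a coercive quasi-odd law and $E$ is a reflexive Banach space, possibly $\{0\}$. We pair $E\times L^\infty$ with $E^*\times L^\infty$ by $\langle v,v^*\rangle+\int\eta\cdot\eta^*\,d\mu$.

**Theorem 3.1.** *Let $T$ be a nonempty monotone subset of $(E\times L^\infty)\times(E^*\times L^\infty)$. Then there exists a maximal monotone $M\colon E\rightrightarrows E^*$ with the following property: whenever $u^*\in Mu$, there exists $(\xi,\sigma)\in\mathcal G$ such that*

$$\big((v,\eta),(v^*,\eta^*)\big)\in T\quad\Longrightarrow\quad\int(\xi-\eta)\cdot(\sigma+\eta^*)\,d\mu\le\langle u-v,u^*-v^*\rangle.\tag{3.1.1}$$

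*Proof.* With the notation of Lemma 2.3, give $Z\times E\times E^*$ the bilinear form associated with

$$\widetilde Q(z,u,u^*):=Q(z)-\langle u,u^*\rangle.$$

Since $T$ is monotone, the set

$$N_0:=\big\{\big((\eta,-\eta^*),v,v^*\big)\colon\ \big((v,\eta),(v^*,\eta^*)\big)\in T\big\}$$

is negative. By Zorn's lemma, choose a maximal subset $N_1$ of $\mathcal G\times E\times E^*$ such that $N:=N_0\cup N_1$ is negative. Let the graph of $M$ be the projection of $N_1$ on $E\times E^*$. Then (3.1.1) holds. Also $M$ is monotone, because any two elements of $N_1$ satisfy

$$\langle u_1-u_2,u_1^*-u_2^*\rangle\ge Q(z_1-z_2)\ge0.$$

For maximality we use a device from [15, Lemmas 1.2 and 1.3]. Let $(y,y^*)$ be monotonically related to the graph of $M$, and put

$$\Delta(u,u^*):=\langle u-y,u^*-y^*\rangle+\tfrac12\|u-y\|^2+\tfrac12\|u^*-y^*\|^2\ge0,$$

$$\delta(u,u^*):=\Delta(u,u^*)-\langle u,u^*\rangle.$$

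The function $\delta$ is convex, continuous and bounded below, and its sublevel sets are bounded. Direct computation gives

$$\sup_{u,u^*}\big(-\langle u,v^*\rangle-\langle v,u^*\rangle-\delta(u,u^*)\big)=\delta(v,v^*).$$

It follows from Lemma 2.3 and reflexivity that $\widetilde H(z,u,u^*):=H(z)+\delta(u,u^*)$ satisfies (1.1.1)–(1.1.3), with $\widetilde H^@=H^@+\delta$. This last function is finite on $N$ and on $2N_0$.

Theorem 1.3 provides a point $(z,u,u^*)$ at which $\widetilde H=\widetilde Q$, and whose addition to $N$ preserves negativity. The equality means that $z\in\mathcal G$ and $\Delta(u,u^*)=0$. By the choice of $N_1$, the point belongs to $N_1$. Hence $u^*\in Mu$, and so $\langle u-y,u^*-y^*\rangle\ge0$. Together with $\Delta(u,u^*)=0$, this forces $(y,y^*)=(u,u^*)$. □

Now let $V$ be a linear subspace of $E$ and $\Lambda\colon V\to L^\infty$ be any linear map. Let $\overline\Lambda$ be the closure of its graph in $E\times L^1$. For $\tau\in L^\infty$ and $t^*\in E^*$, write $t^*\in\Lambda^*\tau$ if $\int\tau\cdot\Lambda v\,d\mu=\langle v,t^*\rangle$ for all $v\in V$.

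Every monotone multifunction has a maximal extension. The content of the next result is that an extension can be chosen all of whose points obey the law exactly.

**Corollary 3.2.** *Let $A\colon E\rightrightarrows E^*$ be monotone, with nonempty domain contained in $V$. Then $A+\Lambda^*\beta\Lambda$ has a maximal monotone extension $M$ such that, whenever $u^*\in Mu$, there exists $(\xi,\sigma)\in\mathcal G$ with $(u,\xi)\in\overline\Lambda$ and*

$$a^*\in Av\quad\Longrightarrow\quad\int\sigma\cdot(\xi-\Lambda v)\,d\mu\le\langle u-v,u^*-a^*\rangle.\tag{3.2.1}$$

*Proof.* The set of all $((v,\Lambda v),(a^*+t^*,-\tau))$ with $a^*\in Av$ and $t^*\in\Lambda^*\tau$ is nonempty and monotone. For this set, (3.1.1) reads

$$\int(\xi-\Lambda v)\cdot(\sigma-\tau)\,d\mu\le\langle u-v,u^*-a^*-t^*\rangle.\tag{3.2.2}$$

Taking $(\tau,t^*)=0$ gives (3.2.1). Since the pairs $(\tau,t^*)$ form a linear space, (3.2.2) also gives $\int\xi\cdot\tau\,d\mu=\langle u,t^*\rangle$ for all of them. By the Hahn–Banach theorem, $(u,\xi)\in\overline\Lambda$.

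If $(\Lambda v,\tau)\in\mathcal G$, the left side of (3.2.2) is nonnegative. The maximality of $M$ then gives $a^*+t^*\in Mv$, so $M$ extends the sum. □

**Corollary 3.3.** *Let $\Omega\subset\mathbb R^n$ be bounded and open, with Lebesgue measure, and let $k,m\ge1$. Let $\beta$ be a coercive quasi-odd law on the space of $m$-th derivatives of $\mathbb R^k$-valued functions. Then there is a densely defined maximal monotone $M$ on $L^2(\Omega;\mathbb R^k)$ such that, whenever $u^*\in Mu$, we have $u\in W^{m,1}_0(\Omega;\mathbb R^k)$ and there exists $\sigma$ with*

$$(\nabla^mu,\sigma)\in\mathcal G,\qquad u^*=(-1)^m\operatorname{div}^m\sigma\ \text{ in distributions},\qquad\int\sigma\cdot\nabla^mu\le\int u\cdot u^*.$$

*Proof.* Apply Corollary 3.2 with $V:=C_c^\infty$, $\Lambda:=\nabla^m$ and $A:=0$ on $V$. Poincaré's inequality gives $u\in W_0^{m,1}$ and $\xi=\nabla^mu$. The equation and the inequality follow from (3.2.1), since $V$ is linear.

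To prove density, let $v\in V$, $r>\|\nabla^mv\|_\infty$ and $\lambda>0$. By Minty's theorem, solve $u+\lambda u^*=v$ with $u^*\in Mu$. Then (3.2.1) and (0.1.1) give $\|u-v\|_2^2\le\lambda\int g_r$. □

**Remark 3.4.** By [2, Théorème 3.1], $-M$ generates a contraction semigroup on the whole of $L^2$. We do not assert that $M$ is unique. Weak solutions can fail to be unique even for linear laws [19].

## 4. A complementarity system with no approximate solution

This section is independent of the preceding ones. The final contradiction uses the mechanism of Tsirelson's stochastic equation without strong solution [16]. The scalars $t_n$ act as homogenizing variables, as in the self-dual embedding of a linear program [18].

Let $\omega_1,\omega_2,\dots$ be the coordinates of $[-1,1]^{\mathbb N}$, independent and uniformly distributed. Let $\mathcal F_n$ be generated by $\omega_n,\omega_{n+1},\dots$. Write $\mathbb E$ for expectation and $\mathbb E_n$ for conditional expectation on $\mathcal F_n$.

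Put $\lambda_n:=100^{-n-1}$ for $n\ge0$, and $K_0:=1$. For $n\ge1$, define

$$c_n:=K_{n-1}^2/\lambda_n,\qquad L_n:=c_n/\lambda_{n+1},\qquad K_n:=e^{L_n},\qquad\varepsilon_n:=\lambda_{n+2}/K_n,$$

$$r_n:=\operatorname{sign}\omega_n,\qquad\kappa_n:=r_ne^{L_n|\omega_n|},\qquad k_n:=\mathbb E|\kappa_n|.$$

Then $K_{n-1}\le c_n\le L_n\le K_n$ and $1\le|\kappa_n|\le K_n$ almost surely. If $y$ is $\mathcal F_{n+1}$-measurable and $a>0$, integration in $\omega_n$ gives

$$\mathbb E\big(|\kappa_ny|\,1_{\{|\kappa_ny|\le a\}}\big)\le a/L_n,\qquad\mathbb P\big(a/2\le|\kappa_ny|\le3a/2\big)\le2/L_n.\tag{4.0.1}$$

An *array* is a sequence $(t_n,y_n,\nu_n,f_n)_{n\ge1}$ in which $t_n\in\mathbb R$ and $y_n,\nu_n,f_n$ are real, integrable and $\mathcal F_n$-measurable. With $\kappa_0=k_0=t_0=y_0=0$, its *residuals* are

$$F_n:=f_n-c_nt_n-\kappa_ny_{n+1}+\mathbb E_n(\kappa_{n-1}y_{n-1}),$$

$$j_n:=\mathbb E\nu_n-c_n\mathbb Ey_n-k_nt_{n+1}+k_{n-1}t_{n-1}.$$

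Suppose that a second array, marked by tildes, has bounded entries and only finitely many nonzero ones. Then

$$\sum_n\mathbb E\big(t_n\tilde\nu_n+\tilde t_n\nu_n-y_n\tilde f_n-\tilde y_nf_n\big)=\sum_n\big(t_n\tilde j_n+\tilde t_nj_n-\mathbb Ey_n\tilde F_n-\mathbb E\tilde y_nF_n\big).\tag{4.0.2}$$

Indeed, the terms containing $c_n$ cancel, and those containing $k_n$ or $\kappa_n$ telescope.

**Lemma 4.1.** *No array satisfies the following three conditions for all $n\ge1$:*

$$F_n=0,\qquad t_1-j_1=1,\qquad t_{n+1}-j_{n+1}=t_n+j_n;\tag{4.1.1}$$

$$(t_n+y_n)(\nu_n-f_n)\le0\quad\text{and}\quad(t_n-y_n)(\nu_n+f_n)\le0\quad\text{almost surely};\tag{4.1.2}$$

$$\mathbb Ee_n\le\varepsilon_n,\quad\text{where }e_n:=(|y_n|-t_n)^++(|f_n|-\nu_n)^+.\tag{4.1.3}$$

*Proof.* Suppose that there is such an array. Note that $t_n\ge-\varepsilon_n$.

If $t_n>0$, let $s_n$ be the point of $[-1,1]$ nearest to $y_n/t_n$. By (4.1.2), both $(1+s_n)(\nu_n-f_n)$ and $(1-s_n)(\nu_n+f_n)$ are nonpositive, and so $\nu_n\le s_nf_n$. If $t_n\le0$, let $s_n:=\operatorname{sign}f_n$. In both cases $s_n$ is $\mathcal F_n$-measurable, and

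$$|y_n-t_ns_n|\le e_n,\qquad|f_n|-s_nf_n\le e_n,\qquad\nu_n-s_nf_n\ge-e_n.\tag{4.1.4}$$

Put $s_0:=0$ and

$$m_n:=\mathbb E\big(|\kappa_n|-\kappa_ns_ns_{n+1}\big)\in[0,2K_n]\qquad(n\ge0).$$

Since $F_n=0$,

$$\begin{aligned}j_n-\mathbb E(\nu_n-s_nf_n)={}&c_n\mathbb E(t_ns_n-y_n)+\big(\mathbb Es_n\kappa_ny_{n+1}-k_nt_{n+1}\big)\\&+\big(k_{n-1}t_{n-1}-\mathbb Es_n\kappa_{n-1}y_{n-1}\big).\end{aligned}$$

Each of $\varepsilon_n$, $c_n\varepsilon_n$, $K_n\varepsilon_{n+1}$ and (for $n\ge2$) $K_{n-1}\varepsilon_{n-1}$ is at most $\lambda_{n+1}$. So the right side differs from $t_{n-1}m_{n-1}-t_{n+1}m_n$ by at most $3\lambda_{n+1}$. Also $t_{n+1}m_n\ge-2\lambda_{n+1}$. Consequently,

$$j_n\ge t_{n-1}m_{n-1}-t_{n+1}m_n-\lambda_n,\tag{4.1.5}$$

$$t_n>0\quad\Longrightarrow\quad j_n\le t_{n-1}m_{n-1}+\lambda_n.\tag{4.1.6}$$

We prove by induction that, for all $n\ge1$,

$$\tfrac12\le t_n\le2,\qquad|j_n|\le5\lambda_{n-1},\qquad t_{n+1}m_n\le\lambda_n.\tag{4.1.7}$$

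Assume this for all smaller indices. Then, also when $n=1$,

$$b:=t_n-j_n=1+2\sum_{i<n}j_i\in[0.8,1.2],\qquad0\le t_{n-1}\le2,\qquad t_nm_{n-1}\le\lambda_{n-1}.$$

By (4.1.6),

$$t_n\ge\tfrac12\quad\Longrightarrow\quad j_n\le5\lambda_{n-1}\quad\Longrightarrow\quad t_n\le2.\tag{4.1.8}$$

Thus $|t_n|\le2$ in every case.

We next prove the third inequality in (4.1.7). We may suppose that $t_{n+1}>0$. By (4.1.1) and (4.1.6),

$$t_{n+1}=2t_n-b+j_{n+1}\le4+4K_n+1\le10K_n.$$

Let $h:=\kappa_nt_{n+1}s_{n+1}$. By independence,

$$t_{n+1}m_n=k_nt_{n+1}\mathbb E(1-|s_{n+1}|)+\mathbb E(|h|-s_nh).\tag{4.1.9}$$

To estimate the first term, write $f_{n+1}=a+\kappa_{n+1}y_{n+2}-p$, where $a:=c_{n+1}t_{n+1}$ and $p:=\mathbb E_{n+1}(\kappa_ny_n)$. Then $\mathbb E|p|\le3K_n$. By (4.1.4), $(1-|s_{n+1}|)|f_{n+1}|\le e_{n+1}$. By (4.0.1), outside an event of probability at most $2/L_{n+1}$ we have $|a+\kappa_{n+1}y_{n+2}|\ge a/2$, and therefore

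$$a(1-|s_{n+1}|)\le2(e_{n+1}+|p|).$$

So the first term of (4.1.9) is at most

$$K_n\Big(\frac{8K_n}{c_{n+1}}+\frac{20K_n}{L_{n+1}}\Big)\le28\lambda_{n+1}.$$

For the second term, write $f_n=h+h_1+h_2$, where $h_1:=c_nt_n-t_{n-1}\mathbb E_n(\kappa_{n-1}s_{n-1})$. Then $|h_1|\le4c_n$, and (4.1.4) gives $\mathbb E|h_2|\le2\lambda_{n+1}$. Where $|h|>8c_n$, the number $h+h_1$ has the sign of $h$ and at least half its modulus, so

$$|h|-s_nh\le2\big(|h+h_1|-s_n(h+h_1)\big)\le2e_n+4|h_2|.$$

Elsewhere we use $|h|-s_nh\le2|h|$ and (4.0.1). The second term is thus at most

$$10\lambda_{n+1}+16c_n/L_n=26\lambda_{n+1}.$$

This proves that $t_{n+1}m_n\le54\lambda_{n+1}\le\lambda_n$. Now (4.1.5) gives $j_n\ge-2\lambda_n$, so $t_n=b+j_n\ge\frac12$. By (4.1.8), the induction is complete.

From (4.1.7), $m_n\le2\lambda_n$. Since $|\kappa_n|\ge1$,

$$\tfrac12\|s_n-r_ns_{n+1}\|_2^2\le\mathbb E(1-r_ns_ns_{n+1})\le2\lambda_n.\tag{4.1.10}$$

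Hence, for all $n$,

$$\|s_1-r_1\cdots r_ns_{n+1}\|_2\le2\sum_{i\ge1}\sqrt{\lambda_i}<0.03.$$

The functions $r_1\cdots r_ns_{n+1}$ are bounded by $1$, and the $n$-th is orthogonal to every square integrable function of $\omega_1,\dots,\omega_{n-1}$. They therefore tend weakly to $0$, which gives $\|s_1\|_2\le0.03$. But the second inequality in (4.1.10), with $n=1$, gives $\|s_1\|_2\ge1-2\lambda_1$. This is a contradiction. □

## 5. The laws for which Minty's theorem holds

We call $\mu$ *standard* if it is the completion of a finite Borel measure on a Polish space. All standard nonatomic probability spaces are isomorphic modulo null sets [10, Theorem 17.41].

Our last lemma shows that a law which is not quasi-odd contains arbitrarily accurate copies of the complementarity relation $\alpha\ge0$, $\gamma\ge0$, $\alpha\gamma=0$.

**Lemma 5.1.** *Let $\mu$ be nonatomic, let $\beta$ fail to be quasi-odd on a measurable set $\Omega'$, and let $0<\delta\le1$. Then there exist a measurable $A\subset\Omega'$ and bounded measurable maps $\mathbf a,\mathbf c\colon A\to\mathbb R^{2d}$ such that:*

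(a) *$\beta$ is not quasi-odd on $\Omega'\setminus A$.*

(b) *$q(\mathbf a)=q(\mathbf c)=0$, and $\rho:=-\lfloor\mathbf a,\mathbf c\rfloor$ is positive with $\int_A\rho\,d\mu=1$.*

(c) *If $x\in A$ and $z\in G_x$, then $\lfloor z,\mathbf a(x)\rfloor$ and $\lfloor z,\mathbf c(x)\rfloor$ are at most $\delta\big(q(z)+\rho(x)\big)$.*

*Proof.* Let $\Theta:=4/\delta^2\ge4$. By hypothesis, the nonnegative function

$$\sup_{i,j}\big(-\lfloor\zeta_i,\zeta_j\rfloor-\Theta q(\zeta_i)-\Theta q(\zeta_j)\big)$$

has infinite integral over $\Omega'$. So the maximum over $i,j\le n$ has integral greater than $4\Theta$ for some $n$. On the set $A'\subset\Omega'$ where this maximum is positive, we obtain bounded measurable $u,v$ with values in $G_x$ such that

$$p:=-\lfloor u,v\rfloor>\Theta\big(q(u)+q(v)\big),\qquad\int_{A'}p\,d\mu>4\Theta.$$

The convex function $s\mapsto q(u+sv)$ is nonnegative at $0$ and negative at $\frac12$. Let $s(x)$ be its zero in $[0,\frac12]$, and define $t(x)$ in the same way from $q(v+tu)$. These functions are measurable. Put

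$$\mathbf a:=(u+sv)/\sqrt\Theta,\qquad\mathbf c:=(v+tu)/\sqrt\Theta.$$

Then $\Theta\rho=(1+st)p-2tq(u)-2sq(v)\ge p/2$. For $z\in G_x$, monotonicity gives

$$\lfloor z,u+sv\rfloor\le2q(z)+q(u)+q(v)\le2\big(q(z)+\rho\big),$$

and the same bound holds for $v+tu$. This proves (c).

Since $\int_{A'}\rho\,d\mu>2$ and $\mu$ is nonatomic, $A'$ has two disjoint subsets on each of which $\rho$ has integral $1$. Their complements in $\Omega'$ cover $\Omega'$, so $\beta$ cannot be quasi-odd on both complements. One of the two subsets therefore serves as $A$. □

**Theorem 5.2.** *Let $\beta$ be a coercive law, and consider the following statements.*

(a) *$\beta$ is quasi-odd.*

(b) *The conclusion of Theorem 3.1 holds for every reflexive $E$ and every $T$ as in that theorem.*

(c) *$T\xi+\beta(\xi)\ni0$ has a Minty solution for every nonempty monotone $T\subset L^\infty\times L^\infty$.*

(d) *$T\xi+\beta(\xi)\ni0$ has a Minty solution for every skew affine $T\subset L^\infty\times L^\infty$.*

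*Then* (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d). *If $\mu$ is standard and nonatomic, all four statements are equivalent.*

*Proof.* Theorem 3.1 gives (a)$\Rightarrow$(b), the choice $E=\{0\}$ gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is immediate.

Suppose now that $\mu$ is standard and nonatomic and that (a) fails. We continue to write $[z,w]$ and $Q(z)$ for the integrals of $\lfloor z,w\rfloor$ and $q(z)$. We shall construct a bounded $w_0$ and a subspace $P\subset L^\infty\times L^\infty$, with $Q=0$ on $P$, such that no $z\in\mathcal G$ satisfies

$$[z-w_0,\tilde z]=0\ \text{ for all }\tilde z\in P,\qquad\text{and}\qquad Q(z-w_0)\le0.\tag{5.2.1}$$

This will disprove (d), since (5.2.1) is equivalent to (0.1.2) for $T:=\{(\eta,-\tau)\colon(\eta,\tau)\in w_0+P\}$.

Repeated use of Lemma 5.1 gives disjoint sets $A_0,A_1^+,A_1^-,A_2^+,A_2^-,\dots$, where we take $\delta=\frac12$ for $A_0$ and $\delta=\varepsilon_n/12$ for $A_n^\pm$. We identify each $(A_n^\pm,\rho\,d\mu)$ with the probability space of $(\omega_i)_{i\ge n}$. On $A_0$, too, $\mathbb E$ denotes integration against $\rho\,d\mu$.

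We first dispose of the directions other than $\mathbf a$ and $\mathbf c$. With orthogonality taken for $\lfloor\cdot,\cdot\rfloor$, let

$$\ell:=\Big(\big((\mathbb R^d\times\{0\})\cap\mathbf a^\perp\big)+\mathbb R\mathbf a\Big)\cap\mathbf c^\perp.$$

The space in large parentheses has dimension $d$, contains $\mathbf a$, and $q$ vanishes on it. Thus $\ell$ is a measurable field of subspaces of dimension $d-1$ on which $q$ vanishes, and

$$\ell^\perp=\mathbb R\mathbf a\oplus\mathbb R\mathbf c\oplus\ell.$$

Let $P_1$ consist of the bounded measurable sections of $\ell$ supported on finitely many of our sets.

Next let $(b_n)_{n\ge1}$ be a finitely supported real sequence. Take any array with bounded entries, only finitely many of them nonzero, such that

$$\tilde t_n=b_n+b_{n+1},\qquad\tilde j_n=b_{n+1}-b_n,\qquad\tilde F_n=0.$$

Here $b_n$, $\tilde y_n$ and $\tilde\nu_n-\mathbb E\tilde\nu_n$ may be chosen freely, subject to boundedness and finite support, and they determine the array. Define

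$$\tilde z:=b_1(\mathbf a+\mathbf c)\ \text{ on }A_0,\qquad\tilde z:=(\tilde t_n\pm\tilde y_n)\mathbf a+\tfrac12(\tilde\nu_n\mp\tilde f_n)\mathbf c\ \text{ on }A_n^\pm,$$

and $\tilde z:=0$ elsewhere. These bounded functions form a subspace $P_2$. By (4.0.2),

$$-Q(\tilde z)=b_1^2+\sum_n\tilde t_n\tilde j_n=b_1^2+\sum_n(b_{n+1}^2-b_n^2)=0.$$

So $Q$ vanishes on $P:=P_1+P_2$. Put $w_0:=-\mathbf a1_{A_0}$.

Suppose that $z\in\mathcal G$ satisfies (5.2.1). Testing with $P_1$ shows that, on each of our sets, $z\in\alpha\mathbf a+\gamma\mathbf c+\ell$ almost everywhere, where

$$\alpha=-\lfloor z,\mathbf c\rfloor/\rho,\qquad\gamma=-\lfloor z,\mathbf a\rfloor/\rho.$$

These functions are integrable for $\rho\,d\mu$, and $-\alpha\gamma\rho=q(z)\ge0$. With $W:=1+Q(z)\ge1$, Lemma 5.1(c) therefore gives

$$\alpha\gamma\le0,\qquad\mathbb E\alpha^-\le\delta W,\qquad\mathbb E\gamma^-\le\delta W.\tag{5.2.2}$$

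Write $(\alpha,\gamma)=(\alpha_0,\gamma_0)$ on $A_0$, and define $\mathcal F_n$-measurable functions $t_n,y_n,\nu_n,f_n$ by

$$(\alpha,\gamma)=\big(t_n\pm y_n,\tfrac12(\nu_n\mp f_n)\big)\quad\text{on }A_n^\pm.$$

Testing with arrays whose only nonzero entry is a function $\tilde\nu_n$ of mean zero shows that $t_n$ is constant. So we have an array. By (5.2.2), it satisfies (4.1.2), and

$$\mathbb Ee_n\le6(\varepsilon_n/12)W=\varepsilon_nW/2.\tag{5.2.3}$$

Let $B:=1+\mathbb E(\alpha_0+\gamma_0)$. By (4.0.2), testing with a general element of $P_2$ gives

$$b_1B+\sum_n\big(t_n(b_{n+1}-b_n)+(b_n+b_{n+1})j_n-\mathbb E\tilde y_nF_n\big)=0.$$

Since the $b_n$ and $\tilde y_n$ are arbitrary,

$$F_n=0,\qquad t_1-j_1=B,\qquad t_{n+1}-j_{n+1}=t_n+j_n.$$

Finally, $0\ge Q(z-w_0)=Q(z)-\mathbb E\gamma_0$. Together with (5.2.2) on $A_0$, this gives

$$B\ge W-\mathbb E\alpha_0^-\ge W/2>0.$$

By (5.2.3), dividing the array by $B$ produces an array satisfying (4.1.1)–(4.1.3). This contradicts Lemma 4.1. □

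**Remark 5.3.** Let $\Omega=[0,1]$ with Lebesgue measure, and $a,b>0$. By Remark 2.2, the law $(s^+)^a-(s^-)^b$ satisfies (c) exactly when $a=b$. So failure occurs even for scalar derivatives of convex functions with polynomial growth. In contrast, every coercive odd law satisfies (c), however fast it grows and however roughly it depends on $x$.

The necessity statement concerns Minty solutions, whose definition includes the energy inequality. The set $T$ constructed in its proof is nonlocal. We do not claim that quasi-oddness is necessary for any particular differential operator.
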